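# Tracking Performance Limitation of Networked Control Systems with Arbitrary Causal Coding over Bandwidth-Limited Colored Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a linear plant with $l$ outputs can track a Brownian reference when its control signal crosses a bandwidth-limited channel with colored Gaussian noise. Guan, Chen, Feng and Li minimized a weighted sum of tracking error and control energy over linear time-invariant compensators, with unlimited channel power and no processing of the channel output. Here the power is limited and arbitrary causal processing is allowed at both ends. The channel may be any matrix filter, rational or not, that is stable and proper after whitening.

The optimum is the sum of the network-free optimum, a dead-time term and a network term. Let $\sigma_1^2\ge\dots\ge\sigma_l^2$ be the reference intensities, and let $\tau_j$ be the shortest time in which the channel, started from rest, carries $j$ nats. The network term is at least $\sum_j\sigma_j^2\tau_j/(4e)$. If the unstable poles are small enough relative to the channel capacity, this bound is tight within an absolute constant for equal intensities, and within a factor $O(1+\ln l)$ in general. With unlimited power the optimum is found exactly, and it contains neither the channel zeros nor the noise. Linear designs, even time-varying ones, can lose an arbitrarily large factor in the network term.

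## I. Introduction

Feedback loops are often closed over communication links, and it is important to know which limitations a link imposes on every design. Without a network, the best tracking performance under an energy penalty is governed by the nonminimum phase (NMP) zeros and the gain of the plant [2]. For Gaussian channels, the signal-to-noise ratio needed for linear time-invariant (LTI) stabilization was found in [3], [4].

Guan, Chen, Feng and Li [1] considered a multi-input-multi-output (MIMO) plant that tracks a Brownian motion through identical rational bandwidth filters and colored Gaussian noise. Their Theorem 1 expresses the best LTI performance as the network-free optimum, plus terms for the NMP zeros of the channel, plus a noise term. The channel input is not constrained there. The compensator can therefore approximately invert the minimum phase part of the filter at no cost, and the bandwidth itself does not affect the optimum. Unequal channels, quantization noise and power constraints were treated in [5], [6], and optimal encoder-decoder filters in [7]. All these results are restricted to LTI designs.

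Less is known for unrestricted designs. Exact solutions for scalar sources over memoryless channels are given in [8], [9]. For channels with memory, [10], [11] treat stabilizability and feedback capacity. The recent works [12], [13] study when linear codes keep the error bounded over memoryless vector channels, and [12] shows that linear codes can be suboptimal. Capacity alone does not determine the tracking error, because it ignores how long information takes to arrive. We know of no earlier characterization of the optimal error, even within a constant factor, that holds for general channels with memory.

In this paper, we give such a characterization for the performance index of [1]. We impose a power constraint, admit all causal transmitters and receivers, and allow coupled, unequal and irrational channel filters. We assume that the whitened channel lies in $\mathcal H_\infty$ and that the plant can track steps at finite cost. The upper bound also needs a condition on the unstable poles. This condition always holds if there is no pole in the open right half-plane, and it holds for every plant at large power.

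Unlike the formula of [1], the result at finite power is not exact. In the spirit of [14], it determines the network term within an absolute constant for equal reference intensities, and within a logarithmic factor otherwise. The main step is a code that superposes streams with very different deadlines on one channel, however strong the intersymbol interference. It combines modulo precoding [15] with greedy packing [16].

Section II contains the notation and four lemmas. Section III states and proves the main results. Section IV treats the example of [1], and Section V concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for an $L_2$ or operator norm, and $\mathbb E$ for expectation. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. For a nonnegative process $z$, put
$$\langle z\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb Ez(t)\,dt .$$

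Fix a nonzero real transfer matrix $G\in\mathcal H_\infty$ and a power $\mathcal P>0$. Let $\mathcal T_\tau$ map an input on $[0,\tau]$ to the output of $G$ on $[0,\tau]$, starting from rest. Define
$$C(\tau,E)=\sup\Big\{\tfrac12\ln\det(I+\mathcal T_\tau Q\mathcal T_\tau^*):\ Q\succeq0\text{ of finite rank},\ \operatorname{tr}Q\le E\Big\},$$
$$C(\tau)=C(\tau,\mathcal P\tau),\qquad \tau_j=\inf\{\tau>0:\ C(\tau)\ge j\},\quad j\ge1 .$$
When $\mathcal T_\tau$ is compact, $C(\tau,E)$ is obtained by water-filling over its singular values.

**Lemma 1.** The function $C(\tau,E)$ is concave and nondecreasing in $E$, and
$$\tfrac12\ln(1+E\|\mathcal T_\tau\|^2)\le C(\tau,E)\le\tfrac12E\|\mathcal T_\tau\|^2. \tag{1}$$
Moreover $C(\tau+\tau')\ge C(\tau)+C(\tau')$. The $\tau_j$ are positive, finite and nondecreasing, $\tau_{i+j}\le\tau_i+\tau_j$, and
$$C_\infty:=\lim_{j\to\infty}j/\tau_j=\sup_j j/\tau_j\in(0,\infty).$$

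*Proof.* Concavity follows from that of $\ln\det$. For (1), take $Q$ of rank one, and use $\ln\det(I+M)\le\operatorname{tr}M$.

The expression in the supremum is the mutual information for a Gaussian input of covariance $Q$, observed in unit white noise. Apply independent inputs $v_1,v_2$ of this kind in two consecutive windows, with outputs $Y_1,Y_2$. Then
$$I(v_1,v_2;Y_1,Y_2)\ge I(v_1;Y_1)+I(v_2;Y_2\mid v_1),$$
which gives superadditivity. The rest follows from (1) and Fekete's lemma, since $\|\mathcal T_\tau\|$ is at most $\|G\|_\infty$ and is positive for large $\tau$. ∎

Let $\mathsf D(Y)$ be the relative entropy of the law of $Y$ with respect to Wiener measure. We use Föllmer's inequality [17, Proposition 1]: if $W$ is a standard Brownian motion, $x$ is adapted and $dY=x\,dt+dW$, then
$$\mathsf D(Y)\le\tfrac12\mathbb E\|x\|^2. \tag{2}$$
The next lemma is a form of the Pinsker–Ebert factor-two bound. Its proof adapts the symmetrization in [18].

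**Lemma 2.** Let $\mu$ be a random element independent of $W$. Let $v$ be an input on $[0,\tau]$ that depends on $\mu$ and causally on $W$, with $\mathbb E\|v\|^2=E$. If $dY=\mathcal T_\tau v\,dt+dW$, then
$$I(\mu;Y)\le\min\{2C(\tau,E),\ \tfrac12E\|\mathcal T_\tau\|^2\}.$$

*Proof.* Put $x=\mathcal T_\tau v$ and $dY^\pm=\pm x\,dt+dW$. Applying (2) conditionally on $\mu$ gives
$$I(\mu;Y)\le\tfrac12\mathbb E\|x\|^2-\mathsf D(Y^+).$$
This proves the second bound. Applying (2) also to $Y^-$, we obtain
$$I(\mu;Y)\le\mathbb E\|x\|^2-\mathsf D(Y^+)-\mathsf D(Y^-).$$

Take the first $n$ coefficients of $x$ and of $dY^\pm$ in an orthonormal basis, and call their second moment matrices $R_n$ and $R^\pm$. Then $R^++R^-=2(I+R_n)$. Data processing and the Gaussian maximum entropy property give
$$2\mathsf D(Y^\pm)\ge\operatorname{tr}(R^\pm-I)-\ln\det R^\pm .$$
By concavity of $\ln\det$,
$$I(\mu;Y)\le\mathbb E\|x\|^2-\operatorname{tr}R_n+\ln\det(I+R_n).$$
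The matrix $R_n$ is a compression of $\mathcal T_\tau Q\mathcal T_\tau^*$, where $Q$ is the second moment operator of $v$ and has trace $E$. Approximating $Q$ from below by finite-rank operators shows that the last term is at most $2C(\tau,E)$. Let $n\to\infty$. ∎

The following code tolerates one interference that the encoder knows and a second one that it does not know.

**Lemma 3.** Let $n\ge1$ be an integer with $C(\tau)\ge n$. There is a set $\mathcal A$ of at most $2^{8n}$ inputs on $[0,\tau]$ with the following property. For every set $\mathcal Z$ of at most $2^{n/8}$ output waveforms, $\lfloor n/4\rfloor$ bits can be sent without feedback over
$$dY=(\mathcal T_\tau v+z^0+z)\,dt+dW .$$
Here $z^0\in L_2$ is arbitrary and known only to the encoder. The waveform $z\in\mathcal Z$ is known to neither end and may depend on $v$. For each message and each $z^0$, the encoder chooses a random $v\in\mathcal A$ with
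$$\mathbb Ev=0,\qquad \mathbb E\|v\|^2\le2^{12}\mathcal P\tau .$$
Decoding is correct outside an event that depends only on $W$ and has probability at most $e^{-n}$.

*Proof.* We first load bits onto modes. Choose an admissible $Q$ whose value exceeds $n-\frac12$. A singular value decomposition of $\mathcal T_\tau$ on the range of $Q$ gives orthogonal inputs $\psi_i$ with orthonormal outputs $e_i=\mathcal T_\tau\psi_i$. By Hadamard's inequality there are $\rho_i\ge0$ with
$$\sum\rho_i\|\psi_i\|^2\le\mathcal P\tau,\qquad \sum\tfrac12\ln(1+\rho_i)>n-\tfrac12 .$$
If $\rho_i\ge1$, put $b_i=1+\lfloor\log_4\rho_i\rfloor$. Then $4^{b_i}\le4\rho_i$ and $b_i\ge\frac12\ln(1+\rho_i)$.

Let $S$ be the sum of those $\rho_i$ that are less than one. Among these modes, give $b_i=1$ to the $\lfloor S\rfloor$ with the smallest $\|\psi_i\|$, and discard the others. Their total $\sum\|\psi_i\|^2$ is at most $\sum_{\rho_i<1}\rho_i\|\psi_i\|^2$. Since $\lfloor S\rfloor\ge(S-1)/2$, we have $\sum b_i>n-1$. After removing surplus bits, there remain $N\le n$ modes with
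$$b_i\ge1,\qquad\sum b_i=n,\qquad\sum4^{b_i}\|\psi_i\|^2\le4\mathcal P\tau .$$

Put $m_i=64\cdot2^{b_i}$. Let $\mathcal A$ consist of the inputs $\sum a_i\psi_i$ with integers $-m_i\le a_i<m_i$. Then $|\mathcal A|=128^N2^n\le2^{8n}$.

Next we choose codewords in the group $\prod_i\mathbb Z/m_i\mathbb Z$, which has $64^N2^n$ elements. Write $[z]$ for the vector of coefficients of $z$ along the $e_i$, rounded to integers. Let $\mathcal B(R)=\{w\in\mathbb Z^N:\sum|w_i|\le R\}$. We have
$$|\mathcal B(8n)|\le e^{n/3}\Big(\sum_{k\in\mathbb Z}e^{-|k|/24}\Big)^N\le2^{n/2}64^N .$$
Choose codewords $c$ greedily so that the sets $c+[\mathcal Z]+\mathcal B(4n)$ are disjoint. Each choice excludes at most $|\mathcal Z|^2|\mathcal B(8n)|$ elements, so at least $2^{n/4}$ codewords are obtained.

To send $c$, let $\alpha_i\in[0,m_i)$ represent $c_i-[z^0]_i$. Independently for each $i$, take $a_i=\alpha_i-m_i$ with probability $\alpha_i/m_i$, and $a_i=\alpha_i$ otherwise. Then $\mathbb Ea_i=0$ and $\mathbb Ea_i^2\le m_i^2/4$, which gives the energy bound.

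The decoder rounds the coefficients of $dY$. In the group, the result is $c+[z]+w$ with $|w_i|\le|Z_i|+\frac32$, where the $Z_i=\int e_i^TdW$ are independent standard normal variables. Decoding is therefore correct when $\sum|Z_i|\le\frac52n$. By Markov's inequality, the complement has probability at most $(2\sqrt e)^ne^{-5n/2}\le e^{-n}$. ∎

A random walk can be tracked over a noisy digital link without feedback, as Sahai showed [19]. We give an elementary version with an absolute constant.

**Lemma 4.** Suppose that at each time $n=1,2,\dots$ three bits can be sent, and that they arrive by time $n+1$. Suppose they are correct outside events that are independent and each have probability at most $1/32$. Then a standard scalar Brownian motion $B$ can be encoded causally, without feedback, so that $\mathbb E(B(t)-\hat B(t))^2\le K_1$ for all $t$. The constant $K_1$ is absolute.

*Proof.* Give slot $n$ the level $k$ if $2^k$ exactly divides $n$. Group the slots of level $k$ into consecutive frames of $2k+1$ slots. Throughout a frame that starts at $n_0$, send the integer nearest to $2^{-k}B(n_0)$, modulo 8. A majority vote fails with probability at most $2^{2k+1}32^{-k-1}\le8^{-k}$.

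Put $a_k=(2k+1)2^{k+2}$. At time $t$, the last delivered frame of level $k$ started at most $a_k$ earlier. Let $\kappa$ be the least level with no delivered frame, so that $t\le a_\kappa$. Set $\hat B_\kappa=0$. For $k=\kappa-1,\dots,0$, let $\hat B_k$ be the point of $2^k(c_k+8\mathbb Z)$ nearest to $\hat B_{k+1}$, where $c_k$ is the last decoded symbol of level $k$. This step moves the estimate by at most $4\cdot2^k$. Take $\hat B(t)=\hat B_0$.

Call a level $k<\kappa$ bad if its vote failed or if $|B(t)-B(n_0)|>2^{k-1}$ for its frame. By the sixth moment, this has probability at most
$$8^{-k}+15a_k^32^{6-6k}=O\big((k+1)^38^{-k}\big).$$
If level $k$ is not bad, its coset has a point within $2^k$ of $B(t)$. If also $|\hat B_{k+1}-B(t)|\le2^{k+1}$, that point is the one selected.

Suppose $|B(t)|\le2^\kappa$. The error is then at most $1$ if no level is bad, and at most $10\cdot2^k$ if $k$ is the highest bad level. The contribution to the mean square error is bounded, because $\sum_k4^k(k+1)^38^{-k}<\infty$. If $|B(t)|>2^\kappa$, the error is at most $5|B(t)|$. This case contributes at most $25\cdot15\,a_\kappa^32^{-4\kappa}$, which is bounded in $\kappa$. ∎

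## III. Tracking Performance Limitations

Consider a strictly proper real rational plant $P$ with input $u$, output $y\in\mathbb R^l$ and minimal realization $(A_p,B_p,C_p)$. Its initial state $x_0$ has mean zero and finite fourth moments. The reference is $r=UB$, where $B$ is a standard Brownian motion and
$$U=\operatorname{diag}(\sigma_1,\dots,\sigma_l),\qquad\sigma_1\ge\dots\ge\sigma_l>0 .$$

As in [1], the channel maps its input $v$ to $Fv+HVn$. Here $F$ models the bandwidth, $n$ is unit white Gaussian noise, and $HV$ colors and scales it. We assume that $HV$ is square and minimum phase, and that
$$(HV)^{-1}F=e^{-s\tau_d}G,\qquad\tau_d\ge0,\qquad0\ne G\in\mathcal H_\infty .$$
The channel starts from rest, and we work with its whitened output
$$dY=(Gv)(t-\tau_d)\,dt+dW .$$
The dimensions of $G$ need not equal $l$. The elements $x_0$, $B$ and $W$ are independent.

A *design* consists of a transmitter, which forms $v$ causally from $r$, $y$ and $Y$, and a receiver, which forms $u$ causally from $Y$. Both may use an independent random seed. The loop must determine $v$ and $u$ as causal functionals of the seed, $x_0$, $B$ and $W$, with finite expected energy on bounded intervals. The configuration of [1] is the case $v=K_1r+K_2y$, $u=Fv+HVn$, with LTI compensators.

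For $0<\epsilon<1$, define
$$J=\big\langle(1-\epsilon)|r-y|^2+\epsilon|u|^2\big\rangle,\qquad J^*=\inf\{J:\ \langle|v|^2\rangle\le\mathcal P\}.$$

The plant enters through the symmetric matrix $X$ given by
$$\eta^TX\eta=\min_{k\in L_2}\int_0^\infty\big((1-\epsilon)|\eta-(Pk)(t)|^2+\epsilon|k(t)|^2\big)\,dt , \tag{3}$$
where $Pk$ is the response from rest. We assume that (3) is finite for every $\eta$, which holds under the integrator hypothesis of [1]. Put $J_P=\operatorname{tr}(UXU)$. This is the network-free optimum, which [2] and [1, Corollary 3] express through the zeros and gain of the plant. Let $n_p$ be the number of eigenvalues of $A_p$ in the closed right half-plane, with multiplicity, and let $\beta$ be their largest real part.

**Theorem 1.** There are absolute constants $c_0,K>0$ such that the following holds under the assumptions above. Write
$$J^*=J_P+(1-\epsilon)\Big(\tau_d\sum_{j=1}^l\sigma_j^2+\mathcal N\Big).$$
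Then
$$\mathcal N\ge\frac1{4e}\sum_{j=1}^l\sigma_j^2\tau_j . \tag{4}$$
If moreover
$$n_p\beta<c_0C_\infty , \tag{5}$$
then
$$\mathcal N\le K\Big(\sum_{j=1}^l\sigma_j\sqrt{\tau_j/j}\Big)^2\le K(1+\ln l)\sum_{j=1}^l\sigma_j^2\tau_j . \tag{6}$$
The bound (6) is achieved by a design whose transmitter does not use $Y$.

*Proof.*

*Step 1: separation of the plant.* Take any design with $J<\infty$. Let $\mathcal Y_t$ be generated by the seed, $x_0$ and $Y$ up to time $t$. Put $\hat r(t)=\mathbb E[r(t)\mid\mathcal Y_t]$. We claim that
$$J\ge J_P+(1-\epsilon)\langle|r-\hat r|^2\rangle . \tag{7}$$

Since $y(t)$ is $\mathcal Y_t$-measurable,
$$\mathbb E|r-y|^2=\mathbb E|r-\hat r|^2+\mathbb E|\hat r-y|^2 .$$
The process $\hat r$ is a martingale, so $\Sigma(t)=\mathbb E\,\hat r(t)\hat r(t)^T$ is nondecreasing. The error covariance $tU^2-\Sigma(t)$ has bounded time averages, so it is $O(\sqrt T)$ at some point of $[T-\sqrt T,T]$. Hence $\Sigma(T)/T\to U^2$.

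Define $X_{h,L}$ as in (3), but charge the error only on $[h,L]$ and the input only on $[0,L]$. Then $X_{h,L}\uparrow X$ as $h\downarrow0$ and $L\uparrow\infty$. Indeed, the minimizers are bounded in $L_2$ because $\epsilon>0$, and each truncated cost is weakly lower semicontinuous.

The operators
$$\mathcal D_i=\mathbb E[\,\cdot\mid\mathcal Y_{(i+1)h}]-\mathbb E[\,\cdot\mid\mathcal Y_{ih}]$$
are mutually orthogonal projections. We have $\mathcal D_iu(t)=0$ for $t\le ih$, and $\mathcal D_iy=P\mathcal D_iu$. For $t\ge(i+1)h$, $\mathcal D_i\hat r(t)$ equals $\Delta_i=\hat r((i+1)h)-\hat r(ih)$. Therefore
$$\mathbb E\int_0^T\big((1-\epsilon)|\hat r-y|^2+\epsilon|u|^2\big)dt\ \ge\sum_{ih+L\le T}\mathbb E\,\Delta_i^TX_{h,L}\Delta_i\ \ge\ \operatorname{tr}\big(X_{h,L}\Sigma(T-L)\big).$$
Divide by $T$, let $T\to\infty$, and then let $h\to0$ and $L\to\infty$. This proves (7).

*Step 2: the lower bound.* Let $d_j(t)$ be the least mean square error in estimating $B_j(t)$ from $\mathcal Y_{t+\tau_d}$. The increments of $B$ after $t$ are independent of $\mathcal Y_{t+\tau_d}$ and the past of $B$. Thus
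$$\mathbb E|r-\hat r|^2(t+\tau_d)=\sum_j\sigma_j^2\big(\tau_d+d_j(t)\big). \tag{8}$$
Choose horizons tending to infinity along which the time average of each $d_j$ converges, say to $\bar d_j$.

Fix $s\ge0$ and $\tau>0$. Condition on the seed, on $x_0$, on $B$ up to time $s$, and on $W$ up to time $s+\tau_d$. The effect of inputs before $s$ is then known and can be subtracted. Lemma 2 applies to the next $\tau$ time units of $Y$, with $\mu$ the increments of $B$ on $[s,s+\tau]$. By concavity, the conditional information $I_s$ satisfies
$$I_s\le2C(\tau,E_s),\qquad E_s=\mathbb E\int_s^{s+\tau}|v|^2dt .$$
For any set $\mathcal S$ of $n$ indices, the Gaussian maximum entropy property gives
$$\sum_{j\in\mathcal S}d_j(s+\tau)\ge n\tau e^{-2I_s/n}. \tag{9}$$
The upper time average of $E_s$ is at most $\mathcal P\tau$. Jensen's inequality therefore yields
$$\frac1n\sum_{j\in\mathcal S}\bar d_j\ge\tau e^{-4C(\tau)/n}.$$

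If $\tau<\tau_n/4$, then $4C(\tau)\le C(4\tau)<n$. Hence the $n$th smallest of the $\bar d_j$ is at least $\tau_n/(4e)$. The rearrangement inequality, (7) and (8) now give (4).

*Step 3: transmission of the reference.* The code will not use feedback, so the dead time only shifts the decoding times. We omit that shift in this step.

For $b\ge0$, put $n_b=12\cdot100^{b+1}$. Let $L_b\in2^{\mathbb Z}$ satisfy $\tau_{n_b}<L_b\le2\tau_{n_b}$. By Lemma 1,
$$L_a\le L_b\le2(n_b/n_a)L_a\qquad(a<b). \tag{10}$$
Let group $b$ consist of the indices $j\le l$ with $100^b\le j<100^{b+1}$. For a nonempty group, let $S_b$ be the sum of its $\sigma_j^2$. Put $\delta=2^{-14}$, and let $\Theta_b$ be the least power of two that is at least
$$\delta^{-1}\sqrt{L_b/S_b}\ \sum_a\sqrt{S_aL_a}.$$
Summing over nonempty groups, we obtain
$$\sum_b\frac{L_b}{\Theta_b}\le\delta,\qquad\sum_bS_b\Theta_b\le\frac2\delta\Big(\sum_b\sqrt{S_bL_b}\Big)^2 . \tag{11}$$

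At each positive multiple of $\Theta_b$, start a block of level $b$. This is the code of Lemma 3 with $\tau=L_b$ and $n=n_b$. It has room for three bits for every member of group $b$. The input $v$ is the sum of all blocks. Blocks are chosen in order of their starting times, and in order of decreasing level when they start together.

We check that Lemma 3 applies to a block of level $b$. All blocks chosen earlier are known to the transmitter in full, and their output forms $z^0$. Blocks of level $b$ or higher start at multiples of $L_b$, so none starts strictly inside the window. The remaining interference comes from blocks of levels $a<b$ that start in the window. There are at most $1+L_b/\Theta_a$ of level $a$, and each lies in a fixed set of at most $2^{8n_a}$ waveforms. Let $\mathcal Z$ be the set of their possible total outputs. By (10) and (11),
$$\log_2|\mathcal Z|\le8\sum_{a<b}n_a\Big(1+\frac{L_b}{\Theta_a}\Big)\le8n_b\Big(\frac1{99}+2\delta\Big)\le\frac{n_b}8 . \tag{12}$$

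Each block is therefore decoded correctly outside an event of probability at most $e^{-n_b}$. Within one level these events are independent, since they depend on disjoint pieces of $W$. Each block has mean zero given $B$, $x_0$ and all earlier choices, so the expected energies add. The average power is at most $2^{12}\delta\mathcal P=\mathcal P/4$.

Apply Lemma 4 to each $B_j$ in group $b$, with time unit $\Theta_b$. The mean square error in $r$ is then at most $K_1\sum_bS_b\Theta_b$ at all times.

For $m=100^b$, we have $S_b\le100m\sigma_m^2$ and $L_b\le2400\tau_m$. Also $\tau_j\ge\tau_m/2$ when $j>m/2$. Hence
$$\sqrt{S_bL_b}\le490\,\sigma_m\sqrt{m\tau_m}\le1400\sum_{m/2<j\le m}\sigma_j\sqrt{\tau_j/j}.$$
These index ranges are disjoint. By (11), there is an absolute constant $K$ such that the error is at most
$$K\Big(\sum_j\sigma_j\sqrt{\tau_j/j}\Big)^2 . \tag{13}$$

*Step 4: transmission of the initial state.* The receiver applies $u=0$ on $[0,1)$. By observability, the transmitter then learns $x_0$ from $y$. Let $x_0^+$ be its component in the $n_p$-dimensional spectral subspace of the closed right half-plane.

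For each sufficiently large $b$, beyond the nonempty groups, add a single block of level $b$ starting at $L_b/\delta$. Since $\tau_n/n\to1/C_\infty$, we may assume that these blocks start after time 1 and that $L_{b+1}\ge2L_b$. They are then disjoint and add average power at most $2^{13}\delta\mathcal P=\mathcal P/2$. The ordering argument and (12) apply unchanged to all blocks, and the total power is below $\mathcal P$.

In such a block, send each coordinate of $x_0^+$ with $w=\lfloor n_b/(4n_p)\rfloor$ bits, quantized uniformly on $[-2^{w/2},2^{w/2}]$. Rounding contributes $O(2^{-w})$ to the mean square error. So does overload, by the fourth moment assumption. Decoding failure contributes $O(2^we^{-n_b})=O(2^{-w})$.

This estimate is available from time $2L_b/\delta$. The next one is available by time $2L_{b+1}/\delta\le800n_b/(\delta C_\infty)$ for large $b$. With $c_0=\delta\ln2/6400$, the mean square error in $x_0^+$ at time $t$ is therefore
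$$O\big(e^{-2c_0C_\infty t/n_p}\big). \tag{14}$$

*Step 5: the receiver.* For $t\ge1$, now let $\hat r(t)$ and $\xi(t)$ be the conditional means of $r(t)$ and $x_0^+$ given $Y$ up to $t$. Set both to zero for $t<1$. They are martingales, and the transmitted signal does not depend on how they are used.

Let $k(t)$ be the matrix whose columns minimize (3) for the coordinate vectors. By linearity, $k\eta$ is the minimizer for $\eta$. Choose $K_p$ with $A_p+B_pK_p$ stable, and put
$$u=u^r+K_p\hat x,\qquad u^r(t)=\int_0^tk(t-s)\,d\hat r(s),$$
$$d\hat x=(A_p+B_pK_p)\hat x\,dt+e^{A_pt}d\xi,\qquad\hat x(0)=0 .$$
Then
$$y=Pu^r+C_p\hat x+C_pe^{A_pt}(x_0-\xi).$$
By (5) and (14), $e^{A_pt}(x_0-\xi)$ has finite expected total energy, and $\int\|e^{A_pt}\|^2\,d\,\mathbb E|\xi|^2<\infty$. Thus $\hat x$ also has finite expected total energy. Neither term affects $J$.

Orthogonality of martingale increments gives
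$$\mathbb E\int_0^T\big((1-\epsilon)|\hat r-Pu^r|^2+\epsilon|u^r|^2\big)dt\le\mathbb E\,\hat r(T)^TX\hat r(T)\le TJ_P .$$
Hence $J\le J_P+(1-\epsilon)\langle|r-\hat r|^2\rangle$. The conditional mean is at least as accurate as the estimate of Step 3. Its error is thus at most $\tau_d\sum\sigma_j^2$ plus (13). This proves the first inequality in (6), and the second is the Cauchy–Schwarz inequality. ∎

**Remark 1.** Condition (5) holds at every power if $P$ has no pole in the open right half-plane. It can be dropped if the receiver also measures $y$, because the receiver then learns $x_0$ itself. The proof of (4) already covers that case. Stabilization here means finite cost from a random initial state. Robustness to model errors is not claimed.

**Corollary 1.** If $U=\sigma I$ and (5) holds, then
$$\frac{l\sigma^2\tau_l}{8e}\le\mathcal N\le4K\,l\sigma^2\tau_l .$$

*Proof.* Use $\tau_j+\tau_{l+1-j}\ge\tau_l$ in (4). Use $\tau_j\le\tau_l$ and $\sum_{j\le l}j^{-1/2}\le2\sqrt l$ in (6). ∎

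**Corollary 2.** Suppose that all dead time has been placed in $\tau_d$, so that $\mathcal T_\tau\ne0$ for every $\tau>0$. Then, with no restriction on the unstable poles,
$$\lim_{\mathcal P\to\infty}J^*=J_P+(1-\epsilon)\tau_d\sum_j\sigma_j^2 .$$
Suppose also that $G$ is rational and that $s^kG(s)$ has a finite nonzero limit at infinity. Then, for large $\mathcal P$, $\mathcal N$ lies between two positive multiples of $\mathcal P^{-1/(2k+1)}$, with factors depending on $G$ and $U$.

*Proof.* By (1), $\tau_1\to0$. Hence $C_\infty\ge1/\tau_1\to\infty$, and (5) eventually holds. Since $\tau_1\le\tau_j\le j\tau_1$, Theorem 1 shows that $\mathcal N$ has the order of $\tau_1$.

In the rational case, let $M$ be the limit of $s^kG(s)$. Near zero the impulse response is $Mt^{k-1}/(k-1)!+O(t^k)$ if $k\ge1$. If $k=0$, it is an impulse of weight $M$ plus a bounded function. Rescaling time shows that $\tau^{-k}\|\mathcal T_\tau\|$ has a positive limit as $\tau\to0$. Now apply (1). ∎

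**Remark 2.** The value in [1, Theorem 1] is also for unlimited power, but it exceeds $J_P$ by the channel-zero terms and the noise term. For the channels considered here, Corollary 2 shows that this whole excess disappears once general transmitters and receivers are admitted.

The constant $K$ obtained above is very large. For identical channels, feedback of the channel output gives moderate constants. The code combines delta modulation with dithered modulo precoding.

**Theorem 2.** Let $x_0=0$, $\tau_d=0$, $U=\sigma I$ and $G=G_0I_l$ with $G_0$ scalar. Put
$$\tau_*=\inf\{\tau>0:\ \mathcal P\tau\|\mathcal T_\tau\|^2\ge l\}.$$
Then
$$l\sigma^2\tau_*/e\le\mathcal N\le36\,l\sigma^2\tau_* .$$

*Proof.* For $\tau<\tau_*$, the second bound of Lemma 2 shows that $I_s$ has upper time average at most $l/2$. The lower bound follows from (7) and from (9) with $n=l$.

For the upper bound, take $\tau>3\tau_*$ and send each $B_j$ over its own channel. There is an input $\psi$ on $[0,\tau]$ with $\|\mathcal T_\tau\psi\|=1$ and $\|\psi\|^2\le\mathcal P\tau/(3l)$. Let $\hat B_n$ be the receiver's estimate at time $n\tau$, with $\hat B_0=0$. By feedback, the transmitter knows
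$$e_n=(B_j(n\tau)-\hat B_n)/\sqrt\tau .$$

In block $n$, send $a\psi$. Correlation with $\mathcal T_\tau\psi$ gives $a+z^0+Z$, where $z^0$ is known to the transmitter and $Z$ is standard normal. Let $\theta$ be a fresh shared dither, uniform modulo 6. Choose $a\in[-3,3)$ with
$$a+z^0-\theta\equiv\tfrac32\operatorname{sgn}e_n\pmod 6,\qquad\operatorname{sgn}0=1 .$$
Then $\mathbb Ea^2=3$, so the power constraint holds. The receiver subtracts $\theta$, reduces to $[-3,3)$, and adds $\sqrt\tau$ times the resulting sign to $\hat B_n$. The sign is wrong with conditional probability at most $\Pr(|Z|\ge\frac32)<0.134$.

It follows that $|e_{n+1}|=\big||e_n|+\zeta_n\big|$, where $\zeta_n$ is a standard normal variable plus a conditionally independent sign. Given the past,
$$\mathbb E\zeta_n\le-0.73,\qquad\mathbb E\zeta_n^2=2,\qquad\mathbb E|\zeta_n|^3\le\sqrt{2\cdot10}<4.5 .$$
For $x\ge0$, Taylor's formula gives $|x+\zeta|^3\le x^3+3x^2\zeta+3x\zeta^2+|\zeta|^3$. Take expectations and sum over $n$. The average $q^2$ of $\mathbb Ee_n^2$ over any initial segment satisfies $2.19q^2\le6q+4.5$, so $q^2<11.3$.

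Holding the estimate during each block gives time-average error at most $\tau(11.3+\frac12)<12\tau$. Use the receiver $u=u^r$ of Step 5, conditioning also on the dither, and let $\tau\downarrow3\tau_*$. ∎

We next compare with linear designs. Call a design *linear* if its transmitter and receiver are linear, possibly time-varying. Let $s_1(\tau)\ge s_2(\tau)\ge\cdots$ be the singular values of $\mathcal T_\tau$. The principle that linear modulation wastes a narrow channel of high signal-to-noise ratio is classical. The following bound quantifies it for tracking with feedback.

**Theorem 3.** Let $U=\sigma I$ and $\tau_d=0$, and let $G$ be rational and strictly proper. For all $\tau>0$ and all integers $N\ge0$, every linear design of power at most $\mathcal P$ satisfies
$$\frac{J-J_P}{1-\epsilon}\ge\sigma^2\tau\big(l-N-\mathcal P\tau\,s_{N+1}(\tau)^2\big). \tag{15}$$
In particular, let $G$ be the scalar Butterworth filter with $|G(\mathrm j\omega)|^2=1/(1+\omega^{2k})$, let $\mathcal P=4^k$, and let $\beta=0$. If $l$ is sufficiently large, depending on $k$, the left side of (15) is at least $\sigma^2l^2/8$, whereas $\mathcal N\le24K\sigma^2l^2/k$.

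*Proof.* Condition on the past as in Step 2 and subtract conditional means. All variables in the window are jointly Gaussian. It therefore suffices to bound the error of estimates $\Lambda(dY)$ of $\Delta=B(s+\tau)-B(s)$, where $\Lambda:L_2\to\mathbb R^l$ is bounded and linear.

Write $\mathcal T_\tau=R+\mathcal T'$ with $\operatorname{rank}R\le N$ and $\|\mathcal T'\|=s_{N+1}(\tau)$. Take a singular value decomposition of $\Lambda^*$ on the orthogonal complement of the range of $\Lambda R$. It gives at least $l-N$ orthonormal vectors $\eta_i$ with $\Lambda^*\eta_i=a_iw_i$, where $a_i\ge0$ and the $w_i$ are orthonormal. The error along $\eta_i$ is
$$\Big(\eta_i^T\Delta-a_i\int w_i^TdW\Big)-a_i\int w_i^T\mathcal T'v\,dt .$$

Let $q_i$ be the root mean square of the last integral. The first bracket has variance $\tau+a_i^2$. For $q_i\le1$, the Cauchy–Schwarz inequality gives
$$\sqrt{\tau+a_i^2}-a_iq_i\ge\sqrt{\tau(1-q_i^2)} .$$
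The mean square error along $\eta_i$ is thus at least $\tau(1-q_i^2)$, which is trivially true also for $q_i>1$. By Bessel's inequality, $\sum q_i^2$ is at most $s_{N+1}(\tau)^2$ times the conditional input energy. Averaging and using (7) proves (15).

For the Butterworth filter, consider the convolution operator with symbol $|G|^2$, truncated to $[0,\tau]$. By the Kac–Murdock–Szegő theorem [20], for each fixed $\omega_0>0$ it has $\omega_0\tau/\pi+o(\tau)$ eigenvalues above $|G(\mathrm j\omega_0)|^2$. It differs from $\mathcal T_\tau^*\mathcal T_\tau$ by an operator of rank at most $k$, because the output after $\tau$ is determined by the filter state.

Taking $\omega_0=2$ gives $s_{N+1}(\tau)^2\le4^{-k}$ for $N=\lfloor\tau\rfloor$ and large $\tau$. With $\tau=l/4$, (15) gives $\sigma^2l^2/8$.

Taking $\omega_0=1$ gives at least $\lceil\tau/4\rceil$ modes of squared gain above $\frac12$ for large $\tau$. Sharing the energy equally among this many modes yields
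$$C(\tau)\ge\frac\tau8\ln(1+4^k)\ge\frac{k\tau}6 .$$
Hence $\tau_l\le6l/k$ for large $l$, and Corollary 1 completes the proof. ∎

## IV. Example Studies

Consider the system used in [1],
$$P=\frac{s-z}{s(s+1)},\qquad F=\frac f{s+f},\qquad H=\frac h{s+h},\qquad V=\gamma,$$
with positive parameters and $x_0=0$. Then
$$\gamma G=\frac fh+\Big(1-\frac fh\Big)\frac f{s+f}.$$
Put $m(\tau)=\max\{f/h,\ \min(f\tau,1)\}$.

If $f\ge h$, the feedthrough equals the peak gain, and $\gamma\|\mathcal T_\tau\|=f/h=m(\tau)$. If $f<h$, the mass of the impulse response on $[0,\tau]$ gives $\gamma\|\mathcal T_\tau\|\le2m(\tau)$. In that case the step response of $\gamma G$ is at least $\max\{f/h,\,1-e^{-ft}\}$, which gives $\gamma\|\mathcal T_\tau\|\ge m(\tau)/3$.

Let $S=\mathcal P/\gamma^2$. The solution of $S\tau m(\tau)^2=1$ is
$$\tau^\circ=\min\Big\{\frac{h^2}{Sf^2},\ \max\Big\{\frac1S,\ (Sf^2)^{-1/3}\Big\}\Big\},$$
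and $\tau^\circ/4\le\tau_*\le9\tau^\circ$. By Theorem 2, for all parameter values,
$$\frac{\sigma^2\tau^\circ}{4e}\le\frac{J^*-J_P}{1-\epsilon}\le324\,\sigma^2\tau^\circ .$$

For $f<h$ there are three regimes.

| Range of $S$ | $\tau^\circ$ | Determined by |
|---|---|---|
| $S\le f$ | $1/S$ | power |
| $f\le S\le h^3/f^2$ | $(Sf^2)^{-1/3}$ | power and bandwidth |
| $S\ge h^3/f^2$ | $h^2/(Sf^2)$ | power, bandwidth and noise color |

## V. Conclusions

We have bounded the best tracking performance over power-limited colored Gaussian channels for all causal transmitters and receivers. The plant and the dead time contribute exact terms. The remaining cost is governed by the times $\tau_j$ that the channel needs to deliver its first $j$ nats. Under condition (5), these times determine that cost within an absolute constant for equal reference intensities, and within a factor $O(1+\ln l)$ in general.

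Two questions are left open. One is a characterization without the logarithm for unequal intensities. The other is the performance of unstable plants near the stabilizability threshold, where (5) fails.
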